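# A Chaos-Driven Accelerator: Sub-Quartic Velocity Gates on Quadratics with a Dominant Sharp Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Velocity-Regularized Adam (VRAdam) divides its learning rate by $1+\min(\beta_3\|v\|^k,\alpha_1)$, where $v$ is the momentum buffer and the default $k=2$ comes from a quartic kinetic energy. We study how much speed this gate can give the momentum ablation of VRAdam far beyond the edge of stability. We consider positive definite quadratics whose top eigenvalue exceeds the rest by a large constant factor, with the initial gradient closely aligned to the top eigenspace. The base learning rate is very large, its floor is small, and $\beta_3$ is drawn once at random. For every fixed momentum coefficient and every $1<k<2$, we prove that chaotic oscillation in the sharp direction reduces the error in all other directions by a factor $\varepsilon$ in $O(\kappa^{1/k}\log(\kappa/\varepsilon))$ steps with high probability, where $\kappa$ is the condition number. The exponent $1/k$ is exact and approaches the value $1/2$ that no gate can beat. The quartic gate is the boundary of this effect. In two dimensions, with stronger alignment and a larger base rate, the drift of the slow direction is governed by $\cot(\pi/k)$, and the guarantee fails for every $k\ge2$.

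## 1 Introduction

The largest curvature $L$ of a loss limits the learning rate, which in turn limits progress in flat directions. Vaidhyanathan et al. (2025) proposed VRAdam, in which a scalar gate lowers the learning rate at high velocity. They analyze its momentum ablation, VRMomentum, on quadratics under the condition $\alpha_0L<2(1+\beta)/(1-\beta)$. For fixed momentum $\beta$, this condition forces $\Omega(\kappa)$ iterations whatever the gate does.

Raising the base rate $\alpha_0$ further does not obviously help. Itin (2026) showed that the gate then creates a period-two orbit on which the effective learning rate equals the stability threshold. At twice the threshold this orbit loses stability, and simulations at larger rates show chaos.

We show that, much further out, chaos can accelerate. The sharp velocity occasionally lands near zero, and the gate responds with a very long step. These steps have a power-law tail whose index is set by $k$. Most of them help the flat directions, but the longest overshoot. The power $k$ decides which effect wins.

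Our contributions concern VRMomentum on quadratics with an outlying top eigenvalue and an aligned start, under the tuning of Section 3:

- **Acceleration.** For $1<k<2$ and any fixed $\beta\in[0,1)$, the flat directions converge in $\tilde O(\kappa^{1/k})$ steps with high probability, in any dimension (Theorem 1). A short warm-up and one final step give convergence of the whole iterate.
- **A matching lower bound.** The exponent $1/k$ cannot be improved under these hypotheses (Theorem 2a).
- **A barrier at the quartic gate.** In two dimensions, with sufficiently strong alignment and a sufficiently large base rate, the leading drift vanishes for $k=2$ and amplifies the slow error for $k>2$ (Theorem 2b).

## 2 Background

**The velocity gate.** VRMomentum is VRAdam without second-moment scaling, bias correction or weight decay. A gate of power $k$ is motivated by a kinetic term of order $k+2$. The ablation of Vaidhyanathan et al. tests $k=2,\dots,6$. We allow any real $k>1$, and we use none of their theorems.

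**Long steps.** Without momentum, a step $r^{-k}$ multiplies a mode of unit curvature by $1-r^{-k}$. Expanding the logarithm on $(0,1)$ and on $(1,\infty)$ gives

$$\int_0^\infty\log|1-r^{-k}|\,dr=k-\sum_{n\ge1}\frac{2k}{n^2k^2-1}=\pi\cot\frac\pi k.$$

Define $I(w)=\int_0^\infty(w(r^{-k})-1)\,dr$. By dominated convergence,

$$\lim_{p\to0}\frac1p\,I\big(|1-\tau|^p\big)=\pi\cot\frac\pi k. \tag{1}$$

Our task is to show that this integral governs the deterministic feedback loop, including its momentum and its clip.

## 3 Method

Let $f(\theta)=\frac12(\theta-\theta^*)^\top H(\theta-\theta^*)$, where $H\succ0$ has extreme eigenvalues $\mu<L$. Put $\kappa=L/\mu$ and $x_t=\theta_t-\theta^*$. Starting from $v_{-1}=0$, VRMomentum iterates

$$v_t=\beta v_{t-1}+(1-\beta)Hx_t,\qquad \eta_t=\frac{\alpha_0}{1+\min(\beta_3\|v_t\|^k,\alpha_1)},\qquad x_{t+1}=x_t-\eta_tv_t.$$

The *bulk* is the span of the eigenvectors with eigenvalue below $L$, and $\Pi$ is the orthogonal projection onto it. The *misalignment* is

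$$\sigma=\|\Pi Hx_0\|\,/\,\|(I-\Pi)Hx_0\|.$$

We assume $\sigma\le1$ when the gate starts.

**Tuning.** Put $\ell=(1-\beta)L$. Given $c,\delta\in(0,1)$, draw $U$ uniformly from $[1,2]$ and set

$$\alpha_0=\frac1{\ell\delta},\qquad \alpha_1=\frac1{c\delta}-1,\qquad \beta_3=\frac1\delta\Big(\frac U{\|v_0\|}\Big)^k.$$

The learning-rate floor is then $c/\ell$. These values stay fixed, and $U$ is the only source of randomness.

**Sharp direction.** Multiply all gradients and velocities by $U/\|v_0\|$. The top component of the velocity stays on a line. Call its coordinate $\tilde z_t$, and call the bulk component $u_t$. Eliminating $x_t$ gives

$$\tilde z_{t+1}=(1+\beta-\tilde s_t)\tilde z_t-\beta\tilde z_{t-1},\qquad \tilde s_t=\ell\eta_t=\max\Big\{c,\ \frac1{\delta+(\tilde z_t^2+\|u_t\|^2)^{k/2}}\Big\}. \tag{2}$$

Here $\tilde z_0$ is uniform on $I_0=(1+\sigma^2)^{-1/2}[1,2]$, and $u_0$ is $\tilde z_0$ times a fixed vector of norm $\sigma$.

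**Bulk directions.** For a bulk eigenvalue $h$, put $a=h/\ell$. Let $y_t$ be the corresponding gradient coordinate and $y_t+e_t$ the velocity coordinate. Then $e_0=-\beta y_0$ and

$$\binom{y_{t+1}}{e_{t+1}}=A(a\tilde s_t)\binom{y_t}{e_t},\qquad A(\tau)=\begin{pmatrix}1-\tau&-\tau\\ \beta\tau&\beta(1+\tau)\end{pmatrix}. \tag{3}$$

Write $\tilde P_{j,t}(a)=A(a\tilde s_{t-1})\cdots A(a\tilde s_j)$.

**Reference orbit.** Setting $\delta=0$ and $u_t=0$ in (2) gives

$$z_{t+1}=F(z_t)-\beta z_{t-1},\qquad F(z)=(1+\beta-s(z))z,\qquad s(z)=\max\{c,|z|^{-k}\}, \tag{4}$$

with $z_{-1}=0$ and $z_0$ uniform on $I_0$. Put $s_t=s(z_t)$, and define $P_{j,t}(a)$ using $s_t$ in place of $\tilde s_t$. The clip is active when $|z|\ge R:=c^{-1/k}$.

## 4 Analysis

Fix $k>1$, $\beta\in[0,1)$ and $0<c\le c_0(k,\beta)$, where $c_0$ is chosen in Appendix A. Put $\bar\beta=(1+\beta)/2$. Constants depend only on $(k,\beta,c)$ unless a subscript indicates otherwise.

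### 4.1 Statistics of the Gate

The following lemmas are proved in Appendices A, B and C. The first says that long steps are isolated.

**Lemma 1.** There is $c_1>0$ such that, for all small $r$, if $|z_t|\le r$ then $s_{t+i}=c$ for $1\le i\le c_1\log(1/r)$.

Call a locally Lipschitz function $w:[0,\infty)\to(0,\infty)$ *admissible* if, almost everywhere,

$$|w(\tau)-1|+\tau|w'(\tau)|\le C_w\min\{\tau,\tau^{1/(4k)}\}.$$

**Lemma 2.** There are constants $0<m\le M$ with the following properties. Every $z_t$ has density at most $M$. For every admissible $w$ and every $\varepsilon>0$, if $a>0$ is small enough, then for all $0\le j\le t$,

$$\mathbb E\prod_{i=j}^{t-1}w(as_i)\le2\exp\Big\{\big(\max\{mI(w),MI(w)\}+\varepsilon\big)\,a^{1/k}(t-j)\Big\}.$$

True and reference orbits with the same start can separate quickly. The last lemma therefore pairs orbits with slightly different starts.

**Lemma 3.** There is a constant $C_2$ with the following property. Let $T\ge1$, $B\ge\max\{T,2\}$, $\gamma_0\in[0,1]$ and $\delta,\sigma\le B^{-C_2}$. Let $\mathcal G$ be an event of reference orbits on which

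$$\|P_{j,t}(a)\|\le Be^{-\gamma_0(t-j)}\quad\text{for all bulk }a\text{ and }0\le j\le t\le T.$$

Then, with probability at least $\mathbb P(\mathcal G)-CT/B$, the true orbit has a partner in $\mathcal G$ satisfying

$$\|\tilde P_{0,t}(a)-P_{0,t}(a)\|<e^{-\gamma_0t}/B\quad\text{for all bulk }a\text{ and }t\le T.$$

### 4.2 Acceleration Below the Quartic Gate

**Theorem 1 (Acceleration).** Let $1<k<2$, $\beta\in[0,1)$ and $0<c\le c_0(k,\beta)$. There are constants $\Gamma\ge3$ and $\gamma,C>0$, independent of the dimension, such that the following holds. Let $T\ge1$ and $\zeta\in(0,1/2)$. Suppose that all bulk eigenvalues are at most $L/\Gamma$ and that $\delta,\sigma\le(\zeta/T)^C$. Then VRMomentum with the tuning of Section 3 satisfies, with probability at least $1-\zeta$,

$$\|\Pi x_t\|\le(T/\zeta)^C\exp\big(-\gamma\,t\,\kappa^{-1/k}\big)\,\|\Pi x_0\|\qquad\text{for all }t\le T.$$

*Proof.* Since $\cot(\pi/k)<0$, equation (1) gives $p\in(0,1/(4k)]$ with $I(|1-\tau|^p)<0$. Fix $\varepsilon\in(0,1)$ so small that

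$$\psi(\tau)=|1-\tau|+\varepsilon\tau$$

also has $I(\psi^p)<0$. We have $\psi(\tau)\ge\varepsilon\max\{1,\tau\}$, and $\psi^p$ is admissible.

We first reduce the matrix product to a scalar product. Use the norm $|y|+(2/\varepsilon)|e|$, and fix $n$ with $\beta^{n+1}\le\varepsilon^2/4$. The induced norm of $A(0)^nA(\tau)$ is

$$\max\Big\{|1-\tau|+\frac2\varepsilon\beta^{n+1}\tau,\ \ \frac{\varepsilon\tau}2+\beta^{n+1}(1+\tau)\Big\}\le\psi(\tau).$$

Since $\|A(\tau)\|\le C\psi(\tau)$, the norm of $A(ac)^nA(\tau)$ is at most $(1+Ca)\psi(\tau)$.

By Lemma 1, fix $r<1$ such that each step with $|z_i|\le r$ is followed by $n$ floor steps. Group each such step with those $n$ steps. The groups are disjoint, and at most one is cut off by the end of the product. Each step with $|z_i|>r$ has $\|A(as_i)\|\le1+Ca$ and $\psi(as_i)\ge1-Ca$. Returning to the Euclidean norm, we obtain for small $a$

$$\|P_{j,t}(a)\|\le Ce^{Ca(t-j)}\prod_{i=j}^{t-1}\psi(as_i).$$

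Apply Lemma 2 to $\psi^p$ and use $a=o(a^{1/k})$. There are $a_0>0$ and $\gamma\in(0,1]$ such that

$$\mathbb E\|P_{j,t}(a)\|^p\le C\exp\big(-p\gamma a^{1/k}(t-j)\big)\qquad(0<a\le a_0). \tag{5}$$

Choose $\Gamma\ge3$ with $(1-\beta)\Gamma\ge1/a_0$. Every bulk value of $a$ then lies in $[1/\kappa,a_0]$.

The entries of $P_{j,t}(a)$ are polynomials in $a$ of degree at most $T$. By the Markov brothers' inequality, such a polynomial $q$ satisfies $\max_J|q'|\le2T^2|J|^{-1}\max_J|q|$ on any interval $J$. Hence $\max|q|$ on $[1/\kappa,a_0]$ is at most twice its maximum over $2T^2+1$ equally spaced points.

Put $\gamma_0=\gamma\kappa^{-1/k}$. By (5) and a union bound over these points and over $j,t$, the bound required in Lemma 3 holds with probability at least $1-CT^4B^{-p}$. Take $B$ to be a large fixed power of $T/\zeta$. Lemma 3 then gives $|y_t|\le3Be^{-\gamma_0t}|y_0|$ in all bulk coordinates of the true orbit, with probability at least $1-\zeta$. Each $y_t$ is a time-independent multiple of the corresponding coordinate of $x_t$, which proves the claim. ∎

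**Corollary for the full iterate.** Keep the assumptions of Theorem 1 on $k,\beta,c$ and the spectrum, and suppose $L$ is known. From any start with finite misalignment $\sigma$, one reaches $\|x\|\le\varepsilon\|x_0\|$ with probability at least $1-\zeta$ using

$$O\Big(\kappa^{1/k}\log\frac\kappa{\varepsilon\zeta}+\log(2+\sigma)\Big)$$

gradients, for any $\varepsilon,\zeta\in(0,1/2)$.

*Proof.* A plain gradient step of size $3/L$ at least halves $\sigma$ and does not increase the bulk error. Take such steps until Theorem 1 applies with $T=\lceil C\kappa^{1/k}\log(\kappa/(\varepsilon\zeta))\rceil$. Then run VRMomentum for $T$ steps. A final gradient step of size $1/L$ removes the top component without increasing the bulk error. ∎

A quadratic without an outlier can be given one by appending a single coordinate of curvature $\Gamma\lambda_{\max}(H)$. This changes $\kappa$ only by the constant factor $\Gamma$.

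### 4.3 Lower Bounds and the Quartic Barrier

**Theorem 2 (Cotangent law).** Let $k>1$, $\beta\in[0,1)$ and $0<c\le c_0(k,\beta)$. There are constants $0<m_1\le m_2$ such that, for all $\varepsilon,\zeta\in(0,1/2)$, there are $N_0,\kappa_0$ with the following property. Run VRMomentum with the tuning of Section 3 on $H=\operatorname{diag}(L,\mu)$, where $\kappa\ge\kappa_0$ and $0<\delta,\sigma\le\exp(-\log^{4k}\kappa)$.

**(a)** With probability at least $1-\zeta$, we have $\|\Pi x_t\|\ge\frac12\|\Pi x_0\|$ for all $t\le\kappa^{1/k}/N_0$.

**(b)** For each $T$ with $N_0\le T\kappa^{-1/k}\le\log^2\kappa$, with probability at least $1-\zeta$,

$$\operatorname{dist}\Big(\frac{\kappa^{1/k}}T\log\frac{\|\Pi x_T\|}{\|\Pi x_0\|},\ \ \cot\frac\pi k\cdot[m_1,m_2]\Big)\le\varepsilon.$$

*Proof.* Put $a=1/((1-\beta)\kappa)$ and $\tau_t=as_t$. We first run (3) with the reference steps and $y_0=1$. The density bound in Lemma 2 gives, for $K>0$,

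$$\mathbb P\Big(\sum_{t<T}\tau_t\ge K\Big)\le\frac1K\sum_{t<T}\mathbb E\min\{\tau_t,K\}\le CT\big((a/K)^{1/k}+a/K\big). \tag{6}$$

Set $T_1=\lfloor\kappa^{1/k}\log^2\kappa\rfloor$ and $X=\log^{3k}\kappa$. Call a step *large* if $\tau_t\ge\sqrt a$, and *small* otherwise. By Lemma 1, every large step is followed by $n=\lfloor\frac{c_1}{2k}\log\frac1a\rfloor$ floor steps. By (6) and the density bound, the following hold with probability tending to one as $\kappa\to\infty$:

$$\sum_{t<T_1}\tau_t\le X,\qquad \min_{t<T_1}|1-\tau_t|\ge\frac1X,\qquad\text{the first }n\text{ steps are small}. \tag{7}$$

On this event, consider $b_t=e_t/y_t$. We have $|b_0|\le1$ and

$$y_{t+1}=(1-\tau_t-\tau_tb_t)y_t,\qquad b_{t+1}=\beta\,\frac{b_t+\tau_t(1+b_t)}{1-\tau_t(1+b_t)}.$$

We check by induction that $|b_t|\le6X^2$ for large $\kappa$. A small step gives $|b_{t+1}|\le\bar\beta|b_t|+a^{1/3}$. After $n$ consecutive small steps, therefore, $|b_t|\le a^{c_2}$ for a constant $c_2>0$. This holds before every large step, which then gives $|b_{t+1}|\le2X(1+2X)\le6X^2$.

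A step not preceded by $n$ small steps is either a floor step or one of the first $n$. Hence

$$\sum_{t<T_1}\frac{\tau_t|b_t|}{|1-\tau_t|}\le X^2a^{c_2}+6X^3\big(T_1ac+n\sqrt a\big)\longrightarrow0.$$

Uniformly for $t\le T_1$, it follows that

$$y_t=(1+o(1))\prod_{i<t}(1-\tau_i). \tag{8}$$

For (a), take $K=1/4$ in (6). Outside an event of probability $C/N_0$, the product in (8) is at least $3/4$ for all $t\le\kappa^{1/k}/N_0$.

For (b), put $\Lambda=\pi\cot(\pi/k)$ and $w_\pm(\tau)=\max\{|1-\tau|,\varepsilon'\}^{\pm p}$. By (1), we can fix $p>0$ so that these weights are admissible and $|I(w_\pm)/p\mp\Lambda|\le\varepsilon$ for all small $\varepsilon'>0$. Apply Lemma 2 with tolerance $p\varepsilon$, followed by Markov's inequality. Outside an event of probability $4e^{-p\varepsilon N_0}$,

$$\operatorname{dist}\Big(\frac1{Ta^{1/k}}\sum_{t<T}\log\max\{|1-\tau_t|,\varepsilon'\},\ \ \Lambda\cdot[m,M]\Big)\le C\varepsilon.$$

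The density bound also gives $\mathbb E\log^+(\varepsilon'/|1-\tau_t|)\le C\varepsilon'a^{1/k}$. Thus removing the truncation changes the normalized sum by at most $\varepsilon$, outside an event of probability $C\varepsilon'/\varepsilon$. Choose $\varepsilon'$ small, then $N_0$ large, then $\kappa_0$ large. After rescaling $\varepsilon$, equation (8) proves (b) for the reference steps, with $[m_1,m_2]=\pi(1-\beta)^{-1/k}[m,M]$.

Finally, $\|A(\tau)\|\le1+2\tau$, so (7) gives $\|P_{j,t}(a)\|\le e^{2X}$. Apply Lemma 3 with $B=e^{2X}$ and $\gamma_0=0$. Its conditions on $\delta$ and $\sigma$ hold for large $\kappa$. Its error $e^{-2X}$ is negligible, because the reference values in (a) and (b) are at least $e^{-C\log^2\kappa}$ in modulus. ∎

Part (a) shows that the exponent in Theorem 1 is exact. Part (b), with $T=T_1$, $\zeta=1/4$ and $\varepsilon<\gamma$, shows that **the statement of Theorem 1 is false for every $k\ge2$**.

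## 5 Benchmarks

We compare with two analytical baselines.

**The stable range.** Each step changes the slowest gradient coordinate by at most $\mu\alpha_0\max_{j\le t}|y_j|$. If $\alpha_0L<2(1+\beta)/(1-\beta)$, halving this coordinate takes $\Omega((1-\beta)\kappa)$ steps.

**Arbitrary gates.** Any scalar learning rates give $\Pi x_T=q(H)\Pi x_0$, where $\deg q\le T$ and $q(0)=1$. Put $\kappa'=\kappa/\Gamma>1$. For every $T$, the classical Chebyshev lower bound (Nemirovski and Yudin, 1983) supplies a bulk spectrum in $[\mu,L/\Gamma]$ and a bulk initial error for which all such polynomials satisfy

$$\|\Pi x_T\|\ge\Big(\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}\Big)^T\|\Pi x_0\|.$$

The top component can be chosen freely, so the bound also covers aligned starts. Together with Theorem 1, it shows that the infimum of the complexity exponents attainable by velocity gates on this class is exactly $1/2$, for each fixed $\beta$.

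| Regime, with $\beta$ fixed | Behavior of the slow error |
|---|---|
| Stable range, any gate | $\Omega(\kappa)$ steps |
| $1<k<2$, hypotheses of Theorem 1 | $\tilde O(\kappa^{1/k})$ steps, with exact exponent |
| $k=2$, hypotheses of Theorem 2 | Logarithmic drift $o(\kappa^{-1/2})$ per step |
| $k>2$, hypotheses of Theorem 2 | Growth at rate $\Theta(\kappa^{-1/k})$ |
| Any scalar gate, worst case | $\Omega(\sqrt\kappa)$ steps |

## 6 Related Work

**Gates beyond the edge of stability.** The closest work is Itin (2026), which characterizes the stability of symmetric period-two orbits and finds chaos numerically. Without momentum, its Proposition 5 gives the slow direction a factor $1-2/\kappa$ per step on the stable orbit. Lu et al. (2026) explain the benefit of momentum in valleys through a learning rate larger by $(1+\beta)/(1-\beta)$. Theorem 1 changes the power of $\kappa$ while $\beta$ stays fixed.

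**Acceleration by step sizes.** The exponent $1/2$ is attained on quadratics by Chebyshev schedules (Young, 1953), by momentum tuned to $\kappa$ (Polyak, 1964), and by arcsine-distributed inverse steps (Pronzato and Zhigljavsky, 2011; Kalousek, 2017; Altschuler and Parrilo, 2024). We do not improve on these rates. Our contribution is that a fixed, monotone function of the velocity norm generates accelerating steps by itself. The vanishing of (1) at $k=2$ is the scaling limit of the arcsine equalization property.

**Chaos in optimization.** Connections between chaotic step sizes and speed were explored by Pronzato et al. (2000) and van den Doel and Ascher (2012). Lim et al. (2022) use an external chaotic map to produce heavy-tailed perturbations.

**Proof techniques.** For $k=2$ and $c=\beta=0$, recursion (4) is Boole's transformation (Adler and Weiss, 1973). Appendix B adapts the variation method of Lasota and Yorke (1973). Weighting transfer operators to study heavy tails is standard (Aaronson and Denker, 2001). Appendix C is a finite-time form of the shadowing and absolute-continuity arguments of hyperbolic dynamics (Anosov, 1967).

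## 7 Discussion

**Limitations.** The results concern exact gradients on quadratics, without Adam's second moment. The constants $\Gamma$ and $C$ are not optimized, and our constants deteriorate as $k\uparrow2$. The sharp coordinate keeps oscillating during the gated phase, so the total loss can be large until the final step. Theorem 2 uses a very large base rate and does not exclude gains for $k=2$ at intermediate $\alpha_0$. We report no experiments.

**Summary and future work.** With a dominant sharp direction and the tuning above, a sub-quartic gate improves the dependence on conditioning from $\kappa$ to $\kappa^{1/k}$, up to logarithms. The exponent comes arbitrarily close to the optimum, and the guarantee fails at the quartic gate itself. It remains open whether the effect survives gradient noise or several sharp directions of comparable but unequal curvature.

## A Geometry of the Reference Orbit

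Let $\lambda>\lambda'$ be the roots of $x^2-(1+\beta-c)x+\beta$. As $c\downarrow0$, they tend to $1$ and $\beta$. Take $c$ so small that $1/2\le\lambda<1$ and $0\le\lambda'/\lambda\le\bar\beta$. Put

$$Q=\frac1{1-\bar\beta},\qquad \xi_t=z_t-\lambda'z_{t-1},\qquad \chi(z)=(s(z)-c)z.$$

Then (4) becomes

$$\xi_{t+1}=\lambda\xi_t-\chi(z_t),\qquad z_{t+1}=\xi_{t+1}+\lambda'z_t. \tag{9}$$

The function $\chi$ is continuous and nonincreasing on each half-line. It vanishes for $|z|\ge R$ and satisfies $\chi(0\pm)=\pm\infty$. For $0<|z|<R$, we have $|\chi'(z)|=(k-1)|z|^{-k}+c$.

**Cylinders.** A *$t$-cylinder* is the set of $z_0\in\mathbb R$ with prescribed signs of $z_0,\dots,z_{t-1}$. By induction from (9), it is an open interval on which $\xi_t$ and $z_t$ are increasing, piecewise smooth bijections onto $\mathbb R$. In particular, almost every orbit avoids zero. Below we ignore the finitely many corner points of these functions.

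The derivatives $q_t=dz_t/d\xi_t$ and $D_t=d\xi_{t+1}/d\xi_t$ satisfy

$$q_0=1,\qquad D_t=\lambda+|\chi'(z_t)|q_t,\qquad q_{t+1}=1+\lambda'q_t/D_t. \tag{10}$$

Hence $1\le q_t\le Q$.

We claim that $|\xi_t|\le Q$ where $z_t=0$. This holds at $t=0$. If $z_{t+1}=0$, then $|\xi_{t+1}|=\lambda'|z_t|$, so only $|z_t|>1$ needs attention. By symmetry take $z_t>1$. Then $\lambda'z_t+\lambda\xi_t=\chi(z_t)\le1$, while induction gives $\xi_t\ge z_t/Q-Q$. Therefore

$$\lambda'z_t\le\frac{\lambda'(1+Q)}{\lambda'+\lambda/Q}\le\bar\beta(1+Q)\le Q.$$

The claim and the slope bounds give

$$|\xi_t|-Q\le|z_t|\le Q(|\xi_t|+Q),\qquad z_t\xi_t>0\ \text{ if }|\xi_t|>Q. \tag{11}$$

**Proof of Lemma 1.** If $|z_t|\le r\le1$, then $|\xi_{t+1}|\ge r^{1-k}-Q-2$. While $|\xi_j|\ge R+Q$, we have $s_j=c$ and $\xi_{j+1}=\lambda\xi_j$. For small $r$, this lasts at least $c_1\log(1/r)$ steps. ∎

**Backward bounds.** Suppose $|\xi_{t+1}|\le K$. If $|z_t|>1$, then $|\xi_t|\le2(K+1)$. Otherwise $|\xi_t|\le Q+1$ and $|\chi(z_t)|\le K+Q+1$, which bounds $|z_t|$ from below. Iterating gives the following property.

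> **(B)** If $t\ge n$ and $|z_t|\le1$, then $\xi_{t-n},\dots,\xi_t$ are bounded by $C_n$, and $z_{t-n},\dots,z_{t-1}$ lie in a compact subset of $\mathbb R\setminus\{0\}$ depending only on $n$.

**Expansion.** Put $\nu=1/(2k)$. Choose $R_0\ge Q+2$, depending only on $k$ and $\beta$, with $((Q+2)/R_0)^{1+\nu}\le(k-1)/2$. Define

$$\omega(\xi)=\max\{1,|\xi|/R_0\}^{1+\nu},\qquad g_t=\frac{\omega(\xi_{t+1})}{\omega(\xi_t)D_t}.$$

Note that $1/\omega$ is integrable, that $\omega(\xi_t)=1$ when $|z_t|\le1$, and that $k-(k-1)(1+\nu)>1/2$. We claim that

$$g_t\le\rho\quad\text{for a constant }\rho<1. \tag{12}$$

There are three cases.

1. Suppose $|\xi_{t+1}|>R_0$ and $|z_t|\le1$. Then $|\xi_{t+1}|\le(Q+2)|z_t|^{1-k}$ and $D_t\ge(k-1)|z_t|^{-k}$. Hence $g_t\le1/2$.
2. Suppose $|\xi_{t+1}|>R_0$ and $|z_t|>1$. Then $|\chi(z_t)|\le1$, so $\lambda|\xi_t|>Q+1$. The sign statement in (11) gives $|\xi_{t+1}|\le\lambda|\xi_t|$. Hence $g_t\le\lambda^\nu$.
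3. Suppose $|\xi_{t+1}|\le R_0$. Then $|z_t|\le R_1:=Q(2R_0+2+Q)$. For small $c$, we have $R>R_1$ and $D_t\ge\lambda+(k-1)R_1^{-k}>1$. Also $g_t\le1/D_t$.

The smallness requirements on $c$ made in this appendix define $c_0(k,\beta)$.

**Variation.** Write $\|\cdot\|_{BV}=\sup|\cdot|+\operatorname{Var}$, which is a submultiplicative norm. In (10), $q_{t+1}$ is $\bar\beta$-Lipschitz in $q_t$. It is also Lipschitz in $1/(1+|\chi'(z_t)|)$, which is bounded and monotone on a $(t+1)$-cylinder. Thus $\operatorname{Var}q_{t+1}\le\bar\beta\operatorname{Var}q_t+C$, and so $\operatorname{Var}q_t\le C$ on every $t$-cylinder.

On every $(t+1)$-cylinder, it follows that

$$\|g_t\|_{BV}\le C,\qquad \big\||z_t|^{-1/2}g_t\big\|_{BV(|z_t|\le1)}\le C. \tag{13}$$

Indeed, on $|z_t|\le1$, both $|z_t|^{k-1}\xi_{t+1}$ and $|z_t|^kD_t$ have bounded $BV$ norm, and the latter is at least $k-1$. This gives the second bound. For large $|\xi_t|$, we have $g_t=\lambda^\nu$. In between, $\xi_t$, $\xi_{t+1}$ and $\chi'(z_t)$ are bounded and monotone, and $D_t\ge\lambda$.

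## B Proof of Lemma 2

Put $w_i=1$ for $i<j$ and $w_i=w(as_i)$ for $i\ge j$. All $o(1)$ terms refer to $a\to0$ and are uniform in $j$ and $t$. Constants without the subscript $w$ do not depend on $w$.

At time $t$, weight the probability measure by $w_0\cdots w_{t-1}$, and call its total mass $W_t$. For a $t$-cylinder $Z$, let $\varphi_Z/\omega$ be the density of $\xi_t$ under this measure restricted to $Z$. For a $(t+1)$-cylinder $Z'\subset Z$, a change of variables gives

$$\varphi_{Z'}(\xi_{t+1})=g_tw_t\,\varphi_Z(\xi_t).$$

Put $V_t=\sum_Z\|\varphi_Z\|_{BV}$, so that $V_0\le5$. The weighted density of $z_t$ is

$$\pi_t=\sum_Z\frac{\varphi_Z}{\omega q_t}\le V_t.$$

**Step 1: upper bound.** On $0<|z|\le1$, the function $|z|^{1/2}(w(a|z|^{-k})-1)$ tends to zero at zero, and its derivative is bounded by $C_wa^{1/(4k)}|z|^{-3/4}$. On $|z_t|\ge1$, we have $\|w_t-1\|_{BV}\le C_wa$. By (13), $\|g_t(w_t-1)\|_{BV}=o(1)$. For small $a$, therefore,

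$$\sup g_tw_t\le\rho_1:=(1+\rho)/2,\qquad \operatorname{Var}(g_tw_t)\le C.$$

In particular, $V_{t+1}\le CV_t$. Also $|W_{t+1}-W_t|\le\int|w_t-1|\,\pi_t=o(1)V_t$.

Let $Z'\subset Z$ range over the $(t+n)$-cylinders, and put $G=g_t\cdots g_{t+n-1}$. By (B), $G\ge1/C_n$ where $|z_{t+n}|\le1$. Together with (12), this gives

$$\frac1{C_n}\le\int_{Z'}\frac{d\xi_t}{\omega(\xi_t)}=\int_{\mathbb R}\frac{G\,d\xi_{t+n}}{\omega(\xi_{t+n})}\le C\rho^n.$$

Put $S=\sum_Z\sum_{Z'\subset Z}\inf_{Z'}\varphi_Z$. Using $\sup\le\inf+\operatorname{Var}$ on each $Z'$, we obtain

$$S/C_n\le W_t\le C\rho^n(S+V_t),\qquad V_{t+n}\le Cn\rho_1^n(S+2V_t). \tag{14}$$

For a fixed large $n$, this yields $V_{t+n}\le V_t/4+C'W_t$. Put $K=\max\{5,4C'\}$. If $V_t\le KW_t$, then $V_{t+n}\le KW_t/2$ and $W_{t+n}=(1+o(1))W_t$. Hence $V_{t+n}\le KW_{t+n}$ for small $a$. Including the intermediate times, we conclude that for all $t$,

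$$\pi_t\le V_t\le C_1W_t,\qquad W_{t+1}=(1+o(1))W_t. \tag{15}$$

Taking $w\equiv1$ proves the density bound.

**Step 2: lower bound.** For a larger fixed $n$, (14) and (15) give $S\ge W_t$. Where $|z_{t+n}|\le1$, property (B) shows that $G\ge1/C_n$ and that the last $n$ weights are $1+o(1)$. Thus there is a constant $m'>0$ such that, for small $a$,

$$\pi_t(z)\ge m'W_t\qquad(|z|\le1,\ t\ge n). \tag{16}$$

**Step 3: flatness near zero.** We show that for every $\varepsilon'>0$ there are $r\in(0,1)$ and $i$ such that, for small $a$ and all $t\ge i$,

$$\operatorname*{osc}_{(0,r)}\pi_t\le\varepsilon'W_t,\qquad \operatorname*{osc}_{(-r,0)}\pi_t\le\varepsilon'W_t. \tag{17}$$

Take integers $n<N<i\le t$. Call a $t$-cylinder *exceptional* if it contains a point with $0<|z_t|<r$ and $|z_l|=R$ for some $l\in[t-N,t)$. If $\beta=0$, such a value $z_t$ is one of finitely many iterates of $\pm R$. In that case no cylinder is exceptional once $r$ is small.

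Suppose $\beta>0$. Take two such points with the same $l$ and the same signs of $z_l,\dots,z_{t-1}$, and write $\Delta$ for their differences. Then $\Delta z_l=0$ and

$$\Delta z_{l+1}=\Delta\xi_{l+1}=-\beta\Delta z_{l-1}.$$

Since $\chi$ is nonincreasing on each half-line, (9) preserves the common sign of these differences. Hence

$$2r\ge|\Delta z_t|\ge\beta\lambda^N|\Delta z_{l-1}|.$$

Now solve (4) backwards, using $z_{h-1}=(F(z_h)-z_{h+1})/\beta$. By (B), both orbits stay in a compact set that avoids zero and on which $F$ is Lipschitz. If $r$ is small in terms of $i$, they therefore have the same signs back to time $t-i$.

The exceptional cylinders thus have at most $2^{N+1}$ different strings of last $i$ signs. Each $(t-i)$-cylinder has exactly one descendant with a given string. So the exceptional cylinders contribute at most $2^{N+1}\rho_1^iV_{t-i}$ to $\pi_t$.

Next consider a nonexceptional $t$-cylinder, contained in the $(t-n)$-cylinder $Z$. On either interval in (17), its contribution is

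$$(1+o(1))\,\frac G{q_t}\,\varphi_Z(\xi_{t-n}),\qquad G=g_{t-n}\cdots g_{t-1}.$$

The oscillations of the factors $\varphi_Z$ contribute at most $\rho^nV_{t-n}$ in total.

For $t-N\le l<t$, each of $\xi_l$, $z_l$ and $\chi'(z_l)$ varies by at most $C_Nr$. This follows from $D_l\ge\lambda$, property (B), and the absence of crossings of $\pm R$. By (10), each $q_l$ with $t-n\le l\le t$ varies by at most $Q\bar\beta^{N-n}+C_Nr$. Hence $G/q_t$ varies by at most $C_n\bar\beta^{N-n}+C_Nr$.

Each $Z$ has $2^n$ descendants. Summing and using (15), the oscillation of $\pi_t/W_t$ is at most

$$C\rho^n+C_n\bar\beta^{N-n}+C2^N\rho_1^i+C_Nr+o(1).$$

Choosing $n$, $N$, $i$, $r$ and then $a$, in that order, proves (17).

**Step 4: integration.** For $t\ge j$,

$$W_{t+1}-W_t=\int\big(w(as(z))-1\big)\pi_t(z)\,dz.$$

The region $|z|\ge r$ contributes $O_{w,r}(a)W_t=o(a^{1/k})W_t$. On each of $(0,r)$ and $(-r,0)$, the function $w(as(z))-1$ has integral $a^{1/k}(I(w)+o(1))$ and absolute integral at most $C_wa^{1/k}$. Put $m=2m'$ and $M=2C_1$. By (15)–(17),

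$$\frac{W_{t+1}}{W_t}\le1+a^{1/k}\Big(\max\{mI(w),MI(w)\}+C_w\varepsilon'+o(1)\Big)$$

for all $t\ge j$ apart from a bounded number of initial times. Choose $\varepsilon'$ small and multiply these inequalities, starting from $W_j=1$. By (15), the omitted times cost a factor $1+o(1)\le2$. ∎

## C Proof of Lemma 3

Remove from $\mathcal G$ the orbits for which some $z_t$ with $t<T$ is within $1/B$ of $\{0,\pm R\}$. Also remove those for which $z_0$ is within $1/B$ of an endpoint of $I_0$. By Lemma 2, this costs probability at most $CT/B$.

Fix a remaining orbit $z=(z_0,\dots,z_{T-1})$, with endpoint $z_T$. Write $\mathrm{poly}$ for a factor bounded by a fixed power of $B$. Let $\iota=B^{-C_2/2}$, so that $\delta,\sigma\le\iota^2$. The powers hidden in $\mathrm{poly}$ will not depend on $C_2$, which is chosen last.

**The feedback is small.** For any $\tilde z\in\mathbb R^T$ with $\|\tilde z-z\|_\infty\le\iota$, define $\tilde s_t$ and the bulk state $Y_t$ recursively by the gate formula in (2) and by (3). Here $Y_t$ collects all pairs $(y_t,e_t)$. The initial state $Y_0$ is $\tilde z_0$ times a fixed vector of norm at most $C\sigma$.

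Suppose $|\tilde s_i-s_i|\le\sqrt\iota$ for $i<t$. The identity

$$\tilde P_{j,t}-P_{j,t}=\sum_{i=j}^{t-1}P_{i+1,t}\big(A(a\tilde s_i)-A(as_i)\big)\tilde P_{j,i}$$

gives, by induction,

$$\|\tilde P_{j,t}\|\le2Be^{-\gamma_0(t-j)},\qquad \|\tilde P_{j,t}-P_{j,t}\|\le CTB^2\sqrt\iota\,e^{-\gamma_0(t-j)}. \tag{18}$$

Thus $\|Y_t\|\le\mathrm{poly}\cdot\iota^2$ and $|\tilde s_t-s_t|\le\mathrm{poly}\cdot\iota\le\sqrt\iota$, which closes the induction. Since $||z_t|^{-k}-c|\ge1/\mathrm{poly}$, the same branch of the maximum is active throughout the cube.

Differentiating with respect to $\tilde z$ and using (18) gives

$$\|\nabla Y_t\|\le\mathrm{poly}\cdot\iota^2\Big(1+\max_{i<t}\|\nabla\tilde s_i\|\Big),\qquad \|\nabla\tilde s_t\|\le\mathrm{poly}\cdot(1+\|\nabla Y_t\|).$$

Induction with the hypothesis $\|\nabla Y_i\|\le1$ yields $\|\nabla Y_t\|\le\mathrm{poly}\cdot\iota^2$. Therefore

$$E_t(\tilde z)=\big(s(\tilde z_t)-\tilde s_t\big)\tilde z_t$$

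has $C^1$ norm at most $\mathrm{poly}\cdot\iota^2$. It vanishes on the clipped branch and depends only on $\tilde z_0,\dots,\tilde z_t$.

**A true orbit with the same endpoint.** Set $\tilde z_{-1}=0$ and $\tilde z_T=z_T$, and define

$$\Phi_t(\tilde z)=F(\tilde z_t)-\beta\tilde z_{t-1}-\tilde z_{t+1}+E_t(\tilde z),\qquad0\le t<T.$$

The zeros of $\Phi$ are true orbits ending at $z_T$. Let $J$ be the tridiagonal matrix with rows $(-\beta,F'(z_t),-1)$. On the cube,

$$\|\Phi(z)\|\le\mathrm{poly}\cdot\iota^2,\qquad \|\nabla\Phi-J\|\le\mathrm{poly}\cdot\iota.$$

Write $\dot z_t=dz_t/dz_0$. Suppose $J\mathbf x=\mathbf b$, and put $\mathbf x_{-1}=\mathbf x_T=0$. The Wronskian $\Omega_t=\mathbf x_t\dot z_{t+1}-\mathbf x_{t+1}\dot z_t$ satisfies $\Omega_{-1}=0$ and $\Omega_t=\beta\Omega_{t-1}+\mathbf b_t\dot z_t$. Summing $\Omega_t/(\dot z_t\dot z_{t+1})$ gives

$$(J^{-1})_{ij}=\sum_{t=\max(i,j)}^{T-1}\beta^{t-j}\frac{\dot z_i\dot z_j}{\dot z_t\dot z_{t+1}}.$$

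By (12), $0<\dot z_i/\dot z_t\le Q\,\omega(\xi_i)$ for $i\le t$. By (9), $|\xi_i|\le2+TB^{k-1}$. Hence $\|J^{-1}\|\le\mathrm{poly}$.

For large $C_2$, the map $\tilde z\mapsto\tilde z-J^{-1}\Phi(\tilde z)$ is therefore a contraction of the cube into itself. Its fixed point is a true orbit that starts in $I_0$ and has the same signs and endpoint as $z$. By (18), it satisfies the conclusion of the lemma.

**Probability is almost preserved.** Both $J$ and $\nabla\Phi$ have superdiagonal $-1$ and vanish above it. By Cramer's rule, their determinants equal $dz_T/dz_0$ and $d\tilde z_T/d\tilde z_0$ along the respective orbits. For large $C_2$, the ratio of these derivatives is

$$\det\big(I+J^{-1}(\nabla\Phi-J)\big)\in[1-1/B,\ 1+1/B].$$

Distinct reference orbits with the same endpoint lie in different $T$-cylinders. Their true partners have different sign strings and so are distinct.

Let $\tilde{\mathcal G}\subset I_0$ be the open set of interior starting values at which the conclusion holds and near which $\tilde z_T$ is $C^1$ with positive derivative. It contains all the true orbits just constructed. Changing variables in both systems gives

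$$|\tilde{\mathcal G}|=\int\sum_{\substack{\tilde z_0\in\tilde{\mathcal G}\\ \tilde z_T=y}}\Big(\frac{d\tilde z_T}{d\tilde z_0}\Big)^{-1}dy\ \ge\ \frac1{1+1/B}\int\sum_{\substack{z_0\in\mathcal G\\ z_T=y}}\Big(\frac{dz_T}{dz_0}\Big)^{-1}dy=\frac{|\mathcal G|}{1+1/B}.$$

Dividing by $|I_0|$ and accounting for the removed orbits proves the lemma. ∎
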